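\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\triangleq}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\def\B{\mathbf{B}} \def\F{\mathbf{F}} \def\I{\mathbf{I}}
\def\P{\mathbf{P}} \def\W{\mathbf{W}}
\def\a{\mathbf{a}} \def\b{\mathbf{b}} \def\f{\mathbf{f}}
\def\g{\mathbf{g}} \def\h{\mathbf{h}} \def\s{\mathbf{s}}
\def\u{\mathbf{u}} \def\v{\mathbf{v}} \def\x{\mathbf{x}}
\def\y{\mathbf{y}} \def\z{\mathbf{z}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Enhanced Gradient-Tracking Bound\\
for Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

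\begin{abstract}
Alghunaim and Yuan established convex and strongly convex rates for stochastic
gradient-tracking (GT) in which the network amplifies the noise by only the
first power of the inverse spectral gap. Existing proofs of such rates either
construct a similarity transformation of the error dynamics or unroll these
dynamics over many iterations. The direct one-step Lyapunov arguments in the
literature are shorter, but lose two powers of the gap.

This paper gives a direct one-step proof without that loss. The consensus
error of GT is written as the difference between a first-order recursion and
its own moving average. Convexity of the squared norm controls both parts, and
a single Lyapunov inequality then yields both rates with explicit constants.
\end{abstract}

\section{Introduction}

Consider a network of $n$ agents whose common task is to solve
\begin{equation}\label{problem}
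\min_{x\in\mathbb{R}^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)\define\Ex[F_i(x;\xi_i)].
\end{equation}
Agent $i$ can sample gradients of its own loss $F_i$ and exchange vectors with
its neighbors. It gives weight $w_{ij}\ge0$ to agent $j$, with $w_{ij}=0$
outside its neighborhood. The adapt-then-combine gradient-tracking (ATC-GT)
method \cite{xu} with stepsize $\alpha$ is
\begin{subequations}\label{gt_local}
\begin{align}
x_i^{k+1}&=\textstyle\sum_j w_{ij}\,(x_j^k-\alpha g_j^k),\\
g_i^{k+1}&=\textstyle\sum_j w_{ij}\,\big(g_j^k+\nabla F_j(x_j^{k+1};\xi_j^{k+1})
-\nabla F_j(x_j^k;\xi_j^k)\big).
\end{align}
\end{subequations}

Let $\delta$ be the spectral gap of the weight matrix and let $\sigma^2$ bound
the variance of the gradient noise. For positive semidefinite weight matrices,
Alghunaim and Yuan \cite[Theorems 1 and 2]{AY} derived rates that rest on two
facts: stepsizes of order $\delta$ are admissible, and the network adds an
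error of order $\alpha^2\sigma^2/\delta$. Our purpose is to prove these two
theorems by a short and elementary argument.

\subsection{Related works}

GT methods originate in \cite{xu,next}. The stochastic analysis in \cite{pu}
gives a network error of order $\alpha^2\sigma^2/\delta^3$. Koloskova, Lin, and
Stich \cite{KLS} reduced $\delta^{-3}$ to $\delta^{-1}\log\delta^{-1}$ by
proving a contraction over long blocks of iterations.

The logarithm was removed in \cite{AY}. That proof passes to a primal-dual
form, introduces its fixed point, diagonalizes the weight matrix, and applies
a further similarity transformation whose construction and norm bounds come
from \cite[Appendix B]{AY22}. The convex case is then finished by unrolling a
recursion and exchanging sums. The strongly convex case is finished
separately, by bounding and inverting a $2\times2$ system.

Two recent works study a close variant of \eqref{gt_local} under more general
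mixing. The one-step Lyapunov arguments of Alghunaim \cite{A26} and of
Alghunaim, Cai, and Sayed \cite[Section 3]{ACS} are the nearest to ours in
form. They give the factor $\delta^{-3}$ and require stepsizes of order
$\delta^2$. The factor $\delta^{-1}$ is recovered for strongly convex problems
in \cite[Section 4]{ACS}, along with finer spectral information, by writing
the consensus error as a convolution and estimating its kernel mode by mode.
Table~\ref{table} summarizes these approaches.

Several of our ingredients are borrowed. Centering the gradients at the
solution follows \cite{AY}. Subtracting the current gradient from the tracker,
and adding a network energy to the average error with a weight of order
$\alpha L/\delta$, are done in \cite{A26,ACS}. Our estimate for the average
iterate modifies \cite[Lemma 8]{K20} by retaining a co-coercivity term. Using
such a term to pay for an auxiliary sequence is familiar from variance
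reduction \cite{GHR}. The stepsizes are tuned as in \cite{stich,K20}.

\begin{table}[t]
\centering
\caption{Analyses of stochastic GT, specialized to a static positive
semidefinite weight matrix with spectral gap $\delta$.}
\label{table}
\begin{tabular}{lll}
\toprule
\textsc{Reference} & \textsc{Control of the consensus error} &
\textsc{Factor on $\alpha^2\sigma^2$}\\
\midrule
\cite{KLS} & contraction over blocks, then unrolling &
$\delta^{-1}\log\delta^{-1}$\\
\cite{AY} & eigendecomposition and the transformation of \cite{AY22} &
$\delta^{-1}$\\
\cite{A26}, \cite[Sec.~3]{ACS} & one step, tracker scaled by a number &
$\delta^{-3}$\\
\cite[Sec.~4]{ACS} & convolution formula and bounds on its kernel &
$\delta^{-1}$\\
This paper & one step, convexity of the squared norm & $\delta^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We split the consensus error into two explicit sequences whose updates
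can be read as convex combinations (Lemma~\ref{lem:split}). Two uses of
Jensen's inequality then replace the fixed point, the eigendecomposition, and
the imported transformation bounds of \cite{AY}.
\item We obtain both rates from one inequality, under the single condition
$\alpha\le\delta/(10L)$ (Lemma~\ref{lem:lyap}). The only cited fact used in
the proof is the textbook inequality \eqref{textbook}.
\item All constants are explicit. The convex bound as printed in \cite{AY}
needs a few small repairs. We list them in Remark~\ref{rem:cvx} and show by
example that each is necessary.
\end{itemize}

\section{ATC-GT and Main Assumptions}

This section fixes the notation and the setting, which is that of \cite{AY}.

\subsection{GT in network notation}

A bold vector $\a=\mathrm{col}\{a_1,\dots,a_n\}\in\mathbb{R}^{dn}$ stacks one
vector per agent, and $\bar a\define\frac1n\sum_i a_i$ is its average. For
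stacked vectors we use the normalized inner product and norm
\[
\langle\a,\b\rangle_n\define\frac1n\sum_{i=1}^n\langle a_i,b_i\rangle,
\qquad \|\a\|_n^2\define\langle\a,\a\rangle_n ,
\]
so that $\|\bar a\|\le\|\a\|_n$. Let $W=[w_{ij}]$, $\W\define W\otimes I_d$,
$\nabla\f(\x^k)\define\mathrm{col}\{\nabla f_i(x_i^k)\}$, and
$\nabla\F(\x^k)\define\mathrm{col}\{\nabla F_i(x_i^k;\xi_i^k)\}$. Then
\eqref{gt_local} reads
\begin{subequations}\label{gt}
\begin{align}
\x^{k+1}&=\W(\x^k-\alpha\g^k),\label{gt_x}\\
\g^{k+1}&=\W\big(\g^k+\nabla\F(\x^{k+1})-\nabla\F(\x^k)\big).\label{gt_g}
\end{align}
\end{subequations}
All agents start from the same deterministic point $x^0$. We cover two
initializations of the tracker, labeled by $\chi\in\{0,1\}$:
\[
\g^0=\W\nabla\F(\x^0)\quad(\chi=0),\qquad\qquad
\g^0=\nabla\F(\x^0)\quad(\chi=1).
\]
The second is the one stated in \cite{AY}, and the first is the one analyzed
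there (see Remark~\ref{rem:cvx}).

\subsection{Assumptions}

\begin{assumption}[Weight matrix]\label{as:W}
The matrix $W$ is symmetric, doubly stochastic, primitive, and positive
semidefinite.
\end{assumption}

Define
\[
\P\define\big(W-\tfrac1n\one\one^{\mathsf T}\big)\otimes I_d,\qquad
\B\define\I-\P,\qquad \lambda\define\|\P\|<1,\qquad \delta\define1-\lambda .
\]
Then $0\preceq\P\preceq\lambda\I$, $\B\succeq\delta\I$, and $\P\W=\P^2$. In
particular, $\B$ is invertible and commutes with $\P$.

\begin{assumption}[Objective function]\label{as:f}
Every $f_i$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where
$0\le\mu\le L$ and $L>0$. The function $f$ has a minimizer $x^\star$.
\end{assumption}

By \cite[Theorem 2.1.5]{nesterov} and the definition of strong convexity, all
$x,x'\in\mathbb{R}^d$ satisfy
\begin{equation}\label{textbook}
\max\Big\{\tfrac1{2L}\|\nabla f_i(x')-\nabla f_i(x)\|^2,\
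\tfrac\mu2\|x'-x\|^2\Big\}
\le f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle
\le\tfrac L2\|x'-x\|^2 .
\end{equation}

\begin{assumption}[Gradient noise]\label{as:noise}
Let $\v^k\define\nabla\F(\x^k)-\nabla\f(\x^k)$, and let $\cF^k$ be generated
by $\x^0,\dots,\x^k$. Conditionally on $\cF^k$, the vectors
$v_1^k,\dots,v_n^k$ are independent, have mean zero, and satisfy
$\Ex[\|v_i^k\|^2\mid\cF^k]\le\sigma^2$.
\end{assumption}

Hence $\Ex\|\v^k\|_n^2\le\sigma^2$ and $\Ex\|\bar v^k\|^2\le\sigma^2/n$. By
induction, all iterates have finite second moments.
Assumptions~\ref{as:W}--\ref{as:noise} are in force from now on.

\section{Error Recursion}

We measure gradients relative to their values at the solution:
\[
\h\define\mathrm{col}\{\nabla f_i(x^\star)\},\qquad
\u^k\define\nabla\f(\x^k)-\h,\qquad
\s^k\define\nabla\F(\x^k)-\h=\u^k+\v^k .
\]
Note that $\bar h=0$. The key step is to split the consensus error
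$\hat\x^k\define\x^k-\one\otimes\bar x^k$ as $\hat\x^k=\y^k-\z^k$, where
\begin{equation}\label{def_yz}
\y^k\define\alpha\B^{-1}\P(\g^k-\P\s^k),\qquad \z^k\define\y^k-\hat\x^k .
\end{equation}

\begin{lemma}[Split GT form]\label{lem:split}
For all $k\ge0$,
\begin{subequations}
\begin{align}
\bar x^{k+1}&=\bar x^k-\alpha\bar s^k,\label{rec_x}\\
\y^{k+1}&=\P\y^k-\alpha\P^2\s^k,\label{rec_y}\\
\z^{k+1}&=\P\z^k+\B\y^k.\label{rec_z}
\end{align}
\end{subequations}
The initial values are
\begin{equation}\label{init}
\y^0=\z^0=\alpha\B^{-1}\P^{2-\chi}\h+\chi\,\alpha\P\s^0 .
\end{equation}
The iterate $\y^\chi$ is deterministic, and $\y^k$ is $\cF^k$-measurable for
$k\ge\chi$.
\end{lemma}

\begin{proof}
Averaging \eqref{gt_g} shows that $\bar g^k-\bar s^k$ is constant, and it is
zero at $k=0$. Averaging \eqref{gt_x} now gives \eqref{rec_x}. Multiplying
\eqref{gt_g} by $\alpha\P$ gives
\[
\B\y^{k+1}=\alpha\P^2(\g^k-\s^k)=\P\B\y^k-\alpha\B\P^2\s^k,
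\]
which is \eqref{rec_y}. By \eqref{gt_x} and \eqref{def_yz},
\[
\hat\x^{k+1}=\P\hat\x^k-\alpha\P\g^k=\P\hat\x^k-\B\y^k-\alpha\P^2\s^k .
\]
Subtracting this from \eqref{rec_y} gives \eqref{rec_z}.

Substituting $\g^0$ and $\hat\x^0=0$ in \eqref{def_yz} gives \eqref{init}.
With \eqref{rec_y}, this shows that $\y^\chi=\alpha\B^{-1}\P^2\h$ for both
values of $\chi$. Finally, if $\y^k$ is $\cF^k$-measurable, then so are $\z^k$
and $\z^{k+1}$, and thus $\y^{k+1}=\z^{k+1}+\hat\x^{k+1}$ is
$\cF^{k+1}$-measurable.
\end{proof}

\begin{remark}[Meaning of the splitting]
Recursion \eqref{rec_y} has the form of the consensus recursion of
decentralized SGD, with the heterogeneity $\h$ removed from its input. Since
$\P+\B=\I$, recursion \eqref{rec_z} makes $\z^k$ a moving average of the past
values of $\y^k$. Averaging amplifies nothing, so this second stage costs no
power of $\delta$. For $\chi=0$, the vector $\z^k$ is the dual error of
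\cite{AY}. Adding it to the consensus error thus puts the matrix studied in
\cite{AY22,AY} in triangular form, with no need for eigenvectors.
\end{remark}

The analysis follows the scalar quantities
\begin{gather*}
r_k\define\Ex\|\bar x^k-x^\star\|^2,\qquad
\tilde f_k\define\Ex f(\bar x^k)-f(x^\star),\qquad
X_k\define\Ex\|\hat\x^k\|_n^2,\\
U_k\define\Ex\|\u^k\|_n^2,\qquad
\cE_k\define2\,\Ex\|\y^k\|_n^2+\Ex\|\z^k\|_n^2 .
\end{gather*}
Young's inequality $\|\y-\z\|_n^2\le3\|\y\|_n^2+\frac32\|\z\|_n^2$ gives
\begin{equation}\label{XE}
X_k\le\tfrac32\cE_k .
\end{equation}
We also write
\[
q\define1-\frac{\alpha\mu}2,\qquad R\define\|x^0-x^\star\|,\qquad
\varsigma_\star^2\define\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2,\qquad
A\define R^2+\frac{\varsigma_\star^2}{L^2}.
\]

\begin{lemma}[Coupled error inequalities]\label{lem:coupled}
For all $\alpha>0$ and $k\ge0$,
\begin{align}
r_{k+1}&\le q\,r_k-2\alpha\tilde f_k+\alpha LX_k
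-\Big(\frac{\alpha}{2L}-\alpha^2\Big)U_k+\frac{\alpha^2\sigma^2}{n},
\label{ineq_avg}\\
\cE_{k+1}&\le\Big(1-\frac\delta2\Big)\cE_k+\frac{2\alpha^2}{\delta}U_k
+2\alpha^2\lambda^4\sigma^2 .\label{ineq_net}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coupled}.
\end{proof}

The quantity $U_k$ that drives \eqref{ineq_net} appears with a negative
coefficient in \eqref{ineq_avg} when $\alpha$ is small. A weighted sum
therefore eliminates it.

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Let $0<\alpha\le\bar\alpha\define\delta/(10L)$ and
$V_k\define r_k+(\alpha/\bar\alpha)\,\cE_k$. Then, for all $k\ge0$,
\begin{equation}\label{lyap}
V_{k+1}\le q\,V_k-2\alpha\big(\tilde f_k+LX_k\big)
+\frac{\alpha^2\sigma^2}{n}+\frac{20\alpha^3L\lambda^4\sigma^2}{\delta}.
\end{equation}
Moreover,
\begin{equation}\label{E0}
\cE_0\le\tfrac15A+3\chi\,\alpha^2\lambda^2\sigma^2 .
\end{equation}
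\end{lemma}
\begin{proof}
See Appendix~\ref{app:lyap}.
\end{proof}

\section{Convergence Results}

We now state the two rates and compare them with the statements in \cite{AY}.
Put
\[
\nu_K\define\lambda^4+\chi\,\lambda^2/K .
\]

\begin{theorem}[Convex case]\label{thm:cvx}
Under Assumptions~\ref{as:W}--\ref{as:noise}, for every $K\ge1$ there is a
constant stepsize $\alpha\ge0$, positive if $R>0$, for which
\begin{multline}\label{rate_cvx}
\frac1K\sum_{k=0}^{K-1}\Big(\Ex[f(\bar x^k)-f(x^\star)]
+\frac Ln\Ex\|\x^k-\one\otimes\bar x^k\|^2\Big)\\
\le\frac{\sigma R}{\sqrt{nK}}
+3\Big(\frac{L\nu_K\sigma^2}{1-\lambda}\Big)^{1/3}\Big(\frac{R^2}{K}\Big)^{2/3}
+\frac{6LR^2+\varsigma_\star^2/L}{(1-\lambda)K}.
\end{multline}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cvx}.
\end{proof}

\begin{theorem}[Strongly convex case]\label{thm:sc}
Under Assumptions~\ref{as:W}--\ref{as:noise} with $\mu>0$, for every $K\ge1$
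there is a constant stepsize $\alpha>0$ for which
\begin{multline}\label{rate_sc}
\Ex\|\bar x^K-x^\star\|^2+\frac1n\Ex\|\x^K-\one\otimes\bar x^K\|^2\\
\le\frac{13\,\ell\,\sigma^2}{\mu^2nK}
+\frac{400\,\ell^2L\nu_1\sigma^2}{\mu^3(1-\lambda)K^2}
+3\Big(R^2+\frac{\varsigma_\star^2}{L^2}\Big)
\exp\Big(-\frac{\mu(1-\lambda)K}{20L}\Big),
\end{multline}
where $\ell\define\ln(3+\mu^2nKA/\sigma^2)$. If $\sigma=0$, the first two
terms are omitted.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sc}.
\end{proof}

\begin{remark}[Comparison in the convex case]\label{rem:cvx}
The right-hand side printed in \cite[Theorem 1]{AY} is
\begin{equation}\label{printed}
\frac{\sigma R}{\sqrt{nK}}
+\Big(\frac{L\lambda^4\sigma^2}{\delta}\Big)^{1/3}\Big(\frac{R^2}{K}\Big)^{2/3}
+\Big(\frac{L\lambda^2R^2}{\delta}+\frac{\varsigma_\star^2}{L\delta}\Big)\frac CK ,
\end{equation}
with an absolute constant $C$. Theorem~\ref{thm:cvx} agrees with it except on
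four points. On each of them the printed statement says more than its proof
gives, and Appendix~\ref{app:ex} shows that the literal reading is false.
\begin{enumerate}
\item The agents share a starting point. This is assumed in Table I and
Appendix C of \cite{AY}, though not in the theorem.
\item Since $1/\delta=1+\lambda+\lambda^2/\delta$, our last term contains an
additional $O(LR^2/K)$. The same term arises in \cite{AY} from the condition
$\alpha\le1/(4L)$.
\item The second term carries a numerical factor. The proof in \cite{AY} gives
the factor $4$ on the first term and a factor above $9$ on the second. Ours
are $1$ and $3$.
\item The proof in \cite{AY} runs its primal-dual recursion from $k=0$ with a
zero dual variable. This gives $\x^1=\x^0-\alpha\W^2\nabla\F(\x^0)$, which is
the case $\chi=0$, and there $\nu_K=\lambda^4$ as printed. For $\chi=1$ the
first noise vector is mixed only once, which produces the extra $\lambda^2/K$.
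Even then, $\nu_K\le5\lambda^4$ if $\lambda\ge1/2$ or $K\ge\lambda^{-2}$.
\end{enumerate}
These repairs leave the complexities in \cite[Table I]{AY} unchanged.
\end{remark}

\begin{remark}[Comparison in the strongly convex case]
The statement of \cite[Theorem 2]{AY} suppresses logarithms and the constants
depending on $L$ and $\mu$, including the one in the exponent. Since
$\nu_1\le2$, bound \eqref{rate_sc} implies it for both initializations. The
term $\sigma^2/(\delta^2nK^3)$ of that statement is not needed.
\end{remark}

\begin{remark}[Another form of GT]
The works \cite{KLS,A26,ACS} use
$\g^{k+1}=\W\g^k+\nabla\F(\x^{k+1})-\nabla\F(\x^k)$ with
$\g^0=\nabla\F(\x^0)$. For this method take
$\y^k=\alpha\B^{-1}\P(\g^k-\s^k)$. Then \eqref{rec_y} holds with $\P\s^k$ in
place of $\P^2\s^k$, recursions \eqref{rec_x} and \eqref{rec_z} are unchanged,
and $\y^0=\alpha\B^{-1}\P\h$ is deterministic. The proofs for $\chi=0$
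therefore give both theorems with $\lambda^2$ in place of $\nu_K$ and $\nu_1$.
\end{remark}

\appendices

\section{Coupled Error Inequalities: Proof of Lemma~\ref{lem:coupled}}
\label{app:coupled}

\subsection*{Proof of inequality \eqref{ineq_avg}}
By \eqref{rec_x}, Assumption~\ref{as:noise}, and $\|\bar u^k\|\le\|\u^k\|_n$,
\begin{equation}\label{expand}
r_{k+1}\le r_k-2\alpha\,\Ex\langle\bar u^k,\bar x^k-x^\star\rangle
+\alpha^2U_k+\frac{\alpha^2\sigma^2}{n}.
\end{equation}
Apply \eqref{textbook} at $x=x_i^k$. Use the upper bound for $x'=\bar x^k$ and
the mean of the two lower bounds for $x'=x^\star$. Subtracting the results
gives
\[
\langle\nabla f_i(x_i^k),\bar x^k-x^\star\rangle
\ge f_i(\bar x^k)-f_i(x^\star)-\frac L2\|x_i^k-\bar x^k\|^2
+\frac1{4L}\|u_i^k\|^2+\frac\mu4\|x_i^k-x^\star\|^2 .
\]
Average over $i$ and take expectations. Since
$\frac1n\sum_i\nabla f_i(x_i^k)=\bar u^k$ and
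$\frac1n\sum_i\|x_i^k-x^\star\|^2\ge\|\bar x^k-x^\star\|^2$, we get
\[
\Ex\langle\bar u^k,\bar x^k-x^\star\rangle
\ge\tilde f_k-\frac L2X_k+\frac1{4L}U_k+\frac\mu4r_k .
\]
Inserting this in \eqref{expand} proves \eqref{ineq_avg}.

\subsection*{Proof of inequality \eqref{ineq_net}}
Jensen's inequality holds with the matrix weights $\P$ and $\B=\I-\P$:
\begin{equation}\label{jensen}
\|\P\a+\B\b\|_n^2\le\langle\a,\P\a\rangle_n+\langle\b,\B\b\rangle_n .
\end{equation}
Indeed, the right side minus the left side equals
$\langle\a-\b,\P\B(\a-\b)\rangle_n$, and $\P\B=\P-\P^2\succeq0$.

We first separate the noise in \eqref{rec_y}:
\[
\Ex\|\y^{k+1}\|_n^2\le\Ex\|\P\y^k-\alpha\P^2\u^k\|_n^2
+\alpha^2\lambda^4\sigma^2 .
\]
For $k\ge\chi$ this holds because $\y^k$ and $\u^k$ are $\cF^k$-measurable, so
the cross term with $\v^k$ has mean zero. In the remaining case $k=0$,
$\chi=1$, the vector $\y^1$ is deterministic. It equals its mean
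$\Ex[\P\y^0-\alpha\P^2\u^0]$, and the bound follows from
$\|\Ex\a\|_n^2\le\Ex\|\a\|_n^2$.

Now apply \eqref{jensen} to $(\a,\b)=(\y^k,-\alpha\B^{-1}\P^2\u^k)$, using
$\P^2\B^{-1}\P^2\preceq\delta^{-1}\I$, and to $(\a,\b)=(\z^k,\y^k)$:
\begin{align*}
\Ex\|\y^{k+1}\|_n^2&\le\Ex\langle\y^k,\P\y^k\rangle_n
+\frac{\alpha^2}{\delta}U_k+\alpha^2\lambda^4\sigma^2,\\
\Ex\|\z^{k+1}\|_n^2&\le\Ex\langle\z^k,\P\z^k\rangle_n
+\Ex\langle\y^k,\B\y^k\rangle_n .
\end{align*}
Add twice the first line to the second. Since
$2\P+\B=\I+\P\preceq2(1-\frac\delta2)\I$ and $\P\preceq(1-\frac\delta2)\I$, the
result is \eqref{ineq_net}. \qed

\section{Lyapunov Inequality: Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}

Let $\theta\define\alpha/\bar\alpha=10\alpha L/\delta\le1$, and add $\theta$
times \eqref{ineq_net} to \eqref{ineq_avg}. The terms in $U_k$ can be dropped,
because
\[
\alpha^2+\frac{2\theta\alpha^2}{\delta}\le\frac{3\alpha^2}{\delta}
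\le\frac{\alpha}{2L}.
\]
Next, $\mu\le L$ gives $q\ge1-\delta/20$. With \eqref{XE}, it follows that
\[
\theta\Big(1-\frac\delta2\Big)\cE_k
\le q\,\theta\cE_k-\frac92\alpha L\,\cE_k
\le q\,\theta\cE_k-3\alpha LX_k .
\]
This proves \eqref{lyap}. For \eqref{E0}, use \eqref{init} together with
$\|\h\|_n=\varsigma_\star$, $\|\u^0\|_n\le LR$, and $\Ex\v^0=0$:
\[
\cE_0=3\,\Ex\|\y^0\|_n^2
\le3\alpha^2\Big(\frac{\varsigma_\star}{\delta}+LR\Big)^2
+3\chi\,\alpha^2\lambda^2\sigma^2 .
\]
The first term on the right is at most
$\frac3{100}(\varsigma_\star/L+R)^2\le A/5$. \qed

\section{Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}

If $R=0$, take $\alpha=0$, so that all agents stay at $x^\star$. Assume $R>0$
and put $b\define L\nu_K\sigma^2/\delta$. For $0<\alpha\le\bar\alpha$, sum
\eqref{lyap} over $k<K$, using $q\le1$ and $V_k\ge0$, and divide by
$2\alpha K$. Since $V_0=R^2+10\alpha L\cE_0/\delta$, bound \eqref{E0} gives
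\[
\frac1K\sum_{k=0}^{K-1}\big(\tilde f_k+LX_k\big)
\le\frac{R^2}{2\alpha K}+\frac{\alpha\sigma^2}{2n}+15\,b\,\alpha^2
+\frac{LA}{\delta K}.
\]
Choose $\alpha=\min\{\alpha_1,\alpha_2,\bar\alpha\}$, where
\[
\alpha_1=\frac R\sigma\sqrt{\frac nK},\qquad
\alpha_2=\frac14\Big(\frac{R^2}{bK}\Big)^{1/3},
\]
and division by zero gives $+\infty$. Use
$1/\alpha\le1/\alpha_1+1/\alpha_2+1/\bar\alpha$ in the first term,
$\alpha\le\alpha_1$ in the second, and $\alpha\le\alpha_2$ in the third. The
right side is then at most
\[
\frac{\sigma R}{\sqrt{nK}}
+\Big(2+\frac{15}{16}\Big)b^{1/3}\Big(\frac{R^2}{K}\Big)^{2/3}
+\frac{5LR^2+LA}{\delta K},
\]
which implies \eqref{rate_cvx}. \qed

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

Let $0<\alpha\le\bar\alpha$. Iterating \eqref{lyap} gives
$r_k\le V_k\le M_k$, where
\[
M_k\define q^k(R^2+\cE_0)+\frac{2\alpha\sigma^2}{\mu n}
+\frac{40\alpha^2L\lambda^4\sigma^2}{\mu\delta}.
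\]
We claim that also $\cE_k\le M_k$. This is clear for $k=0$. If it holds for
$k$, then smoothness and \eqref{XE} give
$U_k\le L^2(r_k+X_k)\le\frac52L^2M_k$. The last term of $M_k$ shows that
$2\alpha^2\lambda^4\sigma^2\le\frac{\delta}{20}M_k$. Hence \eqref{ineq_net}
yields
\[
\cE_{k+1}\le\Big(1-\frac\delta2+\frac\delta{20}+\frac\delta{20}\Big)M_k
\le qM_k\le M_{k+1},
\]
which proves the claim. By \eqref{XE} and \eqref{E0},
\[
r_K+X_K\le\frac52M_K
\le3A\,e^{-\alpha\mu K/2}+\frac{5\alpha\sigma^2}{\mu n}
+\frac{100\alpha^2L\nu_1\sigma^2}{\mu\delta}.
\]
If $\sigma=0$, take $\alpha=\bar\alpha$. Otherwise take
$\alpha=\min\{\bar\alpha,2\ell/(\mu K)\}$, so that
\[
A\,e^{-\alpha\mu K/2}\le A\,e^{-\bar\alpha\mu K/2}+A\,e^{-\ell}
\le A\,e^{-\mu\delta K/(20L)}+\frac{\sigma^2}{\mu^2nK}.
\]
Using $\alpha\le2\ell/(\mu K)$ in the other two terms, and $\ell\ge1$, gives
\eqref{rate_sc}. \qed

\section{Examples for Remark~\ref{rem:cvx}}\label{app:ex}

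This appendix is not used in the proofs above. Take $d=2$, $n\ge2$, and
$W=\lambda I+\frac{1-\lambda}{n}\one\one^{\mathsf T}$ with $0<\lambda<1$. Let
$\gamma=1/20$, and let $\phi(t)=t^2/2$ for $|t|\le\gamma$ and
$\phi(t)=\gamma|t|-\gamma^2/2$ otherwise. Put
$F_i((t,w);\xi_i)=\phi(t)+\xi_iw$, where the samples are independent and
uniform on $\{\pm\sigma\}$. With $x^0=(1,0)$ and $x^\star=0$, we have $L=R=1$
and $\varsigma_\star=0$.

\emph{Points 1 and 2.} Let $K=1$ and $\sigma=0$. If the agents start instead
from distinct points with average $x^\star$, then \eqref{printed}, with
$R=\|\bar x^0-x^\star\|$, is zero while the left side of \eqref{rate_cvx} is
positive. With the common start $(1,0)$, the left side is $\phi(1)>0$, while
\eqref{printed} tends to zero as $\lambda\to0$.

\emph{Points 3 and 4.} Let $K\ge2$ and $\alpha\ge0$. In the first coordinate
all agents run gradient descent on $\phi$, so their common iterate satisfies
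$t_k\ge1-k\alpha\gamma$. Since $\phi(t)\ge\gamma(t-\gamma)_+$,
\[
\sum_{k<K}\tilde f_k\ge\int_0^K\gamma\,(1-\gamma-\tau\alpha\gamma)_+\,d\tau
\ge\min\Big\{\frac{(1-\gamma)^2}{2\alpha},\ \frac{K\gamma(1-\gamma)}2\Big\}.
\]
In the second coordinate, $\hat\x^k$ is a linear function of independent noise
vectors. For $k\ge1$ the latest one enters as $-\alpha\P^2\v^{k-1}$, except
that it enters as $-\alpha\P\v^0$ when $k=\chi=1$. Therefore
\[
\sum_{k<K}X_k\ge\alpha^2S,\qquad
S\define\Big(1-\frac1n\Big)\sigma^2\max\{(K-1)\lambda^4,\ \chi\lambda^2\}.
\]
The arithmetic-geometric mean inequality gives
$\frac{(1-\gamma)^2}{2\alpha}+\alpha^2S
\ge\big(\frac{27}{16}(1-\gamma)^4S\big)^{1/3}\ge1.1\,S^{1/3}$.

Suppose that \eqref{printed} were a valid bound with a factor $c$ on its
second term, even with $\lambda^2/\delta$ enlarged to $1/\delta$ in its third.
Whatever the stepsize, we would have
\[
\min\{1.1\,S^{1/3},\ K/50\}
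\le\sigma\sqrt{K/n}+c\,(K\lambda^4\sigma^2/\delta)^{1/3}+C/\delta .
\]
Take $\sigma=\lambda^{-2}$, let $n\to\infty$, and then let $\lambda\to0$. This
gives $\min\{1.1(K-1)^{1/3},K/50\}\le cK^{1/3}+C$ for all $K\ge2$, so
$c\ge1.1$. Thus the factor $1$ is impossible, which is point~3.

For $\chi=1$, take $\sigma^2=K/\lambda^2$ and pass to the same limits. This
gives $\min\{1.1K^{1/3},K/50\}\le C$, which fails for large $K$ whatever $c$
and $C$ are. Thus $\nu_K$ cannot be replaced by $\lambda^4$ when $\chi=1$,
which is point~4.

\end{document}
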